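# Sharp error bounds for gradient density estimation from an arbitrary finite sample set using the wave function method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave function method estimates the density of the derivative of a function $S$ on $[0,L]$ by the power spectrum of $\exp(iS/\tau)$. For $N$ equally spaced samples, $|S'|<B$ and $\tau=\tau_N=BL/(\pi N)$, Gurumoorthy and Rangarajan bounded its error on a bin by $O(1/N)$. We determine what can be gained when the sample locations, complex weights and $\tau$ are chosen freely, but independently of $S$. The error is the worst case over smooth functions with bounded derivatives and over bins that keep a small fixed margin from the critical and boundary values of $S'$. For large $N$ and small $\tau$, the least error of a power spectrum is of order $\tau$ when $\tau\ge\tau_N$, and of order $\tau^{2/3}+1/N$ when $\tau\le(1-\kappa)\tau_N$. Here $\kappa\in(0,1)$ is arbitrary and the margin is small in terms of $\kappa$. Thus no choice improves on $1/N$. The least error jumps to $N^{-2/3}$ at $\tau=(1-\kappa)\tau_N$ and returns to $1/N$ when $\tau$ falls to $N^{-3/2}$. For a sum of any number of power spectra with common samples and common $\tau$, the two orders are $\tau^2$ and $1/N$.

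**Key words.** lower bounds, density estimation, stationary phase, nonuniform sampling, aliasing

## 1. Introduction

The gradient density of a function $S$ on $[0,L]$ is the probability density of $s(X)$, where $s=S'$ and $X$ is uniformly distributed. The wave function method estimates it without differentiating, by taking the power spectrum of $\exp(iS/\tau)$ for small $\tau$. The principle is known in frequency modulation as Woodward's theorem [1]. It was developed as a density estimator for continuous data in [6, 7].

Gurumoorthy and Rangarajan [5] treated $N$ equally spaced samples. If $|s|<B$, aliasing leads them to require $\tau\ge\tau_N=BL/(\pi N)$. At $\tau=\tau_N$ they obtain an $O(1/N)$ error for the mass of a bin containing no critical or boundary value of $s$. They regard $\tau_N$ as the best parameter, because their upper bound increases with $\tau$.

### 1.1. Main contribution

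We allow arbitrary sample locations and arbitrary complex weights, fixed before $S$ is seen, and answer three questions.

1. Can any choice of locations, weights and $\tau$ improve the rate $1/N$?
2. Is the restriction $\tau\ge\tau_N$ an artifact of equal spacing?
3. How much is gained by adding several weighted spectra?

We use the bin error of [5], made uniform over a class of smooth functions and regular bins with margin $\eta$ (Section 2). Rescale so that $B=L=1$. Fix $\kappa\in(0,1)$ and take $\eta$ small in terms of $\kappa$. For large $N$ and small $\tau$, Theorem 7.1 gives the following exact orders of the least possible error.

| | $\tau\ge\tau_N$ | $\tau\le(1-\kappa)\tau_N$ |
|---|---|---|
| One power spectrum | $\tau$ | $\tau^{2/3}+1/N$ |
| A sum of power spectra | $\tau^2$ | $1/N$ |

So the rate of [5] is optimal for a single spectrum. The threshold $\tau_N$, with its constant $1/\pi$, marks a jump in the error even when the locations are free. Yet it is not a lower bound on useful values of $\tau$: clustered samples give the rate $1/N$ for every $\tau\le N^{-3/2}$. Adding spectra improves the best rate to $1/N^2$ and no further.

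### 1.2. Brief exposition of the result

The exponents have a simple interpretation. Below $\tau_N$ there are too few samples to cover the domain at the alias-free spacing $\pi\tau$. One can instead use about $M$ clusters of $M$ samples each. A cluster resolves $s$ to within $1/M$, which causes a bias $M^{-2}$. In a single spectrum, neighboring clusters also interfere, at a cost $\tau M$. Minimizing $M^{-2}+\tau M$ subject to $M^2\lesssim N$ gives $\tau^{2/3}+1/N$.

The main work is to show that nothing else does better. To any accurate design we attach a function $a$, its effective window. A rank argument confines $a$ to a proper fraction of the domain. On quadratic functions $S$, the estimator is essentially the intensity of the free Schrödinger evolution of $a$. An error $o(\tau^{2/3})$ makes this intensity nearly flat over an interval of times. We prove that the wave must then have been spread out at time zero, which is a contradiction.

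### 1.3. Significance and relation to earlier work

The lower bounds assume nothing about the separation of the samples or the size and sign of the weights. We have not found this design problem treated in the literature. Sub-Nyquist lower bounds are known for covariance estimation of stationary signals [3], which is a different problem.

Several ingredients are classical. Sums of tapered spectra go back to Welch [15] and Thomson [14]. The link between bias and the second moment of the spectral window appears in [13]. Our rank argument follows Landau's dimension count [10], and Lemma 5.1 uses the dispersion relation of the Kadomtsev–Petviashvili equation [9]. Case (iii) of the main proof is an interpolation argument of the type studied in [2]. Appendix B draws on volume arguments for the radar ambiguity function [12], on bilinear virial identities [11], and on the principle that a nearly extremal $U^2$ norm forces a linear phase [4]. The only result we use without proof, apart from standard Fourier analysis, is the stationary phase expansion.

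**Table 1. Important symbols.**

| Symbol | Meaning |
|---|---|
| $P_S,\ \widetilde P_S$ | True and estimated density |
| $\mathcal S_\eta$ | Admissible pairs of a function and a bin |
| $w,\ R$ | Sampling design and its number of spectra |
| $\epsilon,\ \sigma$ | Worst-case error of the design, and $\sqrt\epsilon$ |
| $E_1,\ E_\infty$ | Least error with one spectrum, and with any number |
| $a,\ V_t$ | Effective window and free Schrödinger group |

## 2. Nature of the function $S$ and of the bins

From now on $B=L=1$, so $\tau_N=1/(\pi N)$. Let $\mathcal A_u=\{x\in[0,1]:s(x)=u\}$. Away from the critical and boundary values of $s$, the gradient density is
$$P_S(u)=\sum_{x\in\mathcal A_u}\frac1{|S''(x)|}.$$

Fix an integer $k\ge10$. For small $\eta>0$, let $\mathcal S_\eta$ consist of the pairs $(S,I)$, with $S\in C^\infty[0,1]$ real and $I\subset[-1,1]$ a closed interval, such that
$$|s|\le1-\eta,\qquad |S^{(j)}|\le1/\eta\quad(2\le j\le k),\tag{2.1}$$
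and, for all $u\in I$ and $x\in[0,1]$,
$$|s(x)-u|+|S''(x)|\ge\eta,\qquad |s(0)-u|\ge\eta,\qquad |s(1)-u|\ge\eta.\tag{2.2}$$
Every smooth $S$ with $|s|<1$, paired with a bin free of critical and boundary values, belongs to some $\mathcal S_\eta$. Write $I^+$ for the $\eta/2$-neighborhood of $I$. The lemmas are proved in the appendices.

**Lemma 2.1 [Regularity Lemma].** *Let $(S,I)\in\mathcal S_\eta$ and $u\in I^+$.*

1. *The points of $\mathcal A_u$ are at least $\eta^2$ apart and at least $\eta^2/2$ from $0$ and $1$. They are smooth functions $x_m(u)$, and $P_S$, $P_S'$ are bounded on $I^+$ in terms of $\eta$.*
2. *$|s(x)-u|\ge c_\eta\min\{1,\operatorname{dist}(x,\mathcal A_u)\}$.*
3. *$|s(x)-u-2l|\ge\eta|l|/2$ for every integer $l\ne0$.*

## 3. Fourier transform and sampling designs

We use the unitary scaled transform
$$\widehat f(u)=(2\pi\tau)^{-1/2}\int f(x)e^{-iux/\tau}\,dx.$$
A *design* is a measure $w=\sum_{n=1}^Nw_n\delta_{y_n}$ with $y_n\in[0,1]$ and $w_n\in\mathbb C^R$. It may depend on $N,\tau,k,\eta$, but not on $(S,I)$. Its estimator is
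$$\widetilde P_S(u)=|F_S(u)|^2,\qquad F_S(u)=\widehat{e^{iS/\tau}w}(u)=\frac1{\sqrt{2\pi\tau}}\sum_{n=1}^Nw_ne^{i(S(y_n)-uy_n)/\tau}.$$
This is a sum of $R$ weighted power spectra. The choice $R=1$, $y_n=(n-\frac12)/N$, $w_n=1/N$ gives the estimator of [5, Theorem 7.1].

The error of the design is
$$\epsilon=\sup_{(S,I)\in\mathcal S_\eta}\left|\int_I(\widetilde P_S-P_S)\,du\right|.$$
Let $E_1(N,\tau)$ be the infimum of $\epsilon$ over designs with $R=1$, and $E_\infty(N,\tau)$ the infimum over all $R$. Subintervals of admissible bins are admissible, so integration by parts gives
$$\left|\int_I\chi\,(\widetilde P_S-P_S)\,du\right|\le\big(\|\chi\|_\infty+\|\chi'\|_{L^1}\big)\epsilon.\tag{3.1}$$

Our class allows $S''$ to vanish on intervals, which [5] excludes. This does not affect the orders. Adding a generic small multiple of $x^2$ removes the degeneracy, keeps the pair in $\mathcal S_{\eta/2}$, and changes the bin error of a given design arbitrarily little.

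Constants $c,C$ may depend on $k,\kappa,\eta$ and on fixed auxiliary functions. They never depend on $N,\tau,R$ or the design. We write $\|f\|$ and $\|f\|_J$ for the norms in $L^2(\mathbb R)$ and $L^2(J)$. The notation $O(\tau^\infty)$ means $O(\tau^n)$ for every $n$.

## 4. Error of uniform and clustered samples

Fix $H\in C_c^\infty(0,1)$ with $0\le H\le1$ and $H=1$ on $[\eta^2/2,1-\eta^2/2]$.

**Lemma 4.1 [Uniform Sampling Lemma].** *Let $\tau_N\le\tau\le1$. The nodes $y_n=n\pi\tau\in(0,1)$ with weights $\pi\tau H(y_n)$ have error $O(\tau)$. The same nodes, with suitable weights and $R=O(\eta^{-2})$, have error $O(\tau^2)$.*

For the clustered design, fix an even, nonnegative, nonzero $\beta\in C_c^\infty(-1,1)$. Given $M$, let $\beta_m$ be proportional to $\beta(m/M)$, with $\sum\beta_m^2=1$. Put $K=\lceil2M/\eta\rceil$ and
$$z_j=\frac jK,\qquad y_{jm}=z_j+\pi\tau m\quad(|m|\le M),\qquad w_{jm}=\sqrt{\frac{\pi\tau}K}\,\beta_mH(y_{jm}).$$
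When $M$ is large and $\tau M^2\le1$, at most $K(2M+1)\le CM^2$ weights are nonzero. Let $F_j$ be the contribution of the $j$th cluster to $F_S$.

**Lemma 4.2 [Cluster Lemma].** *Let $M$ be large. If $\tau\le M^{-2}$, the estimator $\sum_j|F_j|^2$ has error $O(M^{-2})$. If $\tau\le M^{-3}$, so does the single spectrum $|\sum_jF_j|^2$.*

## 5. The effective window of an accurate design

We turn to the lower bounds. Put
$$\gamma=\kappa/40,\qquad\Omega=[\gamma,1-\gamma].$$
We take $\eta\le\gamma/100$, and small enough that the test pairs used below lie in $\mathcal S_\eta$. This depends only on $k$ and $\kappa$.

**Lemma 5.1 [Dispersion Lemma].** *For every $\tau>0$, every design has $\epsilon\ge c\min(1,\tau^2)$.*

In the rest of this section and the next, assume $\tau\le1$ and $\epsilon\le1$, and put $\sigma=\sqrt\epsilon$. Thus $\tau\le C\sigma$. The weights themselves may be very large, but accuracy controls their action on smooth functions.

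**Lemma 5.2 [Tail Lemma].** *We have*
$$\int_{\eta\le|v|\le2-\eta}|\widehat w|^2\,dv\le2\epsilon,\qquad \|\widehat w\|_{[v,v+1/2]}\le C\tau^{-k}(1+|v|)^k\quad(v\in\mathbb R).$$
*Consequently, for every smooth kernel $\Gamma$,*
$$\Big|\sum_{n,m}w_n\cdot\overline{w_m}\,\Gamma(y_n,y_m)\Big|\le C\tau^{-C}\|\Gamma\|_{C^{2k+4}([-1,2]^2)}.\tag{5.1}$$

Define a smooth function $b$ by $\widehat b=\widehat w\,1_{\{|v|<2-\eta\}}$.

**Lemma 5.3 [Localization Lemma].** *Fix $h\in C_c^\infty(\mathbb R)$, and let $S$ be smooth with $|s|\le3/5$ on $\operatorname{supp}h$.*

1. *$\widehat{he^{iS/\tau}w}=\widehat{he^{iS/\tau}b}+O(\tau^\infty)$ on $[-1,1]$. If $S=0$, this holds on $|u|\le2-2\eta$.*
2. *If $U\subset\mathbb R$ has distance at least $2\eta$ from $s(\operatorname{supp}h)$, then*
$$\int_U(1+|u|)^3\,\big|\widehat{he^{iS/\tau}b}\big|^2\,du\le C\epsilon.$$

*The bounds are uniform for $S$ in bounded subsets of $C^\infty$.*

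**Lemma 5.4 [Energy Lemma].** *For each fixed real smooth $h$ supported in $[\gamma/4,1-\gamma/4]$,*
$$\|hb\|\le C,\qquad\tau\|(hb)'\|\le C\sigma.$$

Fix a smooth $g$ supported in $[\gamma/2,1-\gamma/2]$, with $0\le g\le1$ and $g=1$ on $\Omega$. The *effective window* is $a=gb$. Let $V_t=\exp(it\tau\partial_x^2/2)$. Completing the square in its kernel gives
$$\widehat{e^{i(\cdot)^2/(2t\tau)}f}\,(x/t)=\sqrt{it}\;e^{-ix^2/(2t\tau)}\,V_tf(x).\tag{5.2}$$

**Lemma 5.5 [Flat Intensity Lemma].** *For $2\le|t|\le5$ and every interval $J\subset\mathbb R$, bounded or not,*
$$\big|\,\|V_ta\|_J-\|g\|_J\big|\le C\sigma,\qquad\tau\|a'\|\le C\sigma.\tag{5.3}$$

## 6. Consequences of a small $\tau$

The number of samples enters the lower bounds only through the next lemma.

**Lemma 6.1 [Rank Lemma].** *There is a function $\theta:\mathbb R\to[0,1]$ with*
$$\int\theta\,dx\le\frac{\pi\tau N}{1-\eta},\qquad\int(1-\theta)|a|^2\,dx\le C\sigma.$$
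*In particular, $\int\theta\le1-\kappa/2$ when $\tau\le(1-\kappa)\tau_N$.*

For a single spectrum, the following property of the Schrödinger equation works in the opposite direction.

**Lemma 6.2 [Rigidity Lemma].** *Along a sequence $\tau\to0$, let scalar functions $a\in H^1(\mathbb R)$ satisfy (5.3) for $t\in[2,5]$, with $\sigma=o(\tau^{1/3})$. Then $\|a\|_{L^1}\ge1-8\gamma-o(1)$.*

## 7. Least approximation error of the wave function method

**Theorem 7.1.** *Fix $k\ge10$ and $0<\kappa<1$. There is $\eta_0>0$ such that, for each $0<\eta\le\eta_0$, there are $N_0$ and $\tau_0>0$ with the following property. For $N\ge N_0$ and $0<\tau\le\tau_0$,*
$$E_1(N,\tau)\asymp\tau,\qquad E_\infty(N,\tau)\asymp\tau^2\qquad\text{if }\tau\ge\tau_N,\tag{7.1}$$
$$E_1(N,\tau)\asymp\tau^{2/3}+\frac1N,\qquad E_\infty(N,\tau)\asymp\frac1N\qquad\text{if }\tau\le(1-\kappa)\tau_N.\tag{7.2}$$
*The bounds $E_1\ge c\tau$ and $E_\infty\ge c\tau^2$ hold for all $\tau\le\tau_0$. The constants depend only on $k,\kappa,\eta$.*

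*Proof.* **Case (i): upper bounds.** Lemma 4.1 gives those in (7.1). For (7.2), apply Lemma 4.2 with $M=\lfloor c\sqrt N\rfloor$ for $E_\infty$ and with $M=\lfloor\min(c\sqrt N,\tau^{-1/3})\rfloor$ for $E_1$.

The bound $E_\infty\ge c\tau^2$ is Lemma 5.1. For the three remaining lower bounds we may assume $\epsilon\le1$.

**Case (ii): $E_1\ge c\tau$.** Otherwise there are scalar designs with $\tau\to0$ and $\sigma=o(\sqrt\tau)$. Fix a smooth $S$ with $s=x/2$ for $x\le2/5$, $s=(1-x)/2$ for $x\ge3/5$, and $1/5\le s\le1/4$ in between. On $I=[1/9,1/7]$ we have $P_S=4$. Let $S_1=x^2/4$ and $S_2=x/2-x^2/4$.

Take $h_1$ smooth, supported in $[1/8,3/8]$ and equal to $1$ on $[1/6,1/3]$. Put $h_2(x)=h_1(1-x)$. Take $h_0\in C_c^\infty(-\frac1{10},\frac{11}{10})$ equal to $1$ on $[0,1]$, so that $w=h_0w$. Apply Lemma 5.3(1) to $(S,h_0)$, and Lemma 5.3(2) to $(S,h_0-h_1-h_2)$ and $(S_i,g-h_i)$. This gives, in $L^2(I)$,
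$$F_S=c_1\widehat{e^{iS_1/\tau}a}+c_2\widehat{e^{iS_2/\tau}a}+O(\sigma).$$
Here and in the next displays, $c_1,c_2$ are unimodular constants that may change. By (5.2), the main terms are
$$\sqrt2\,c_1e^{-iu^2/\tau}V_2a(2u)+\sqrt2\,c_2e^{i(u-1/2)^2/\tau}V_{-2}a(1-2u).$$

On a subinterval of $\Omega$ of length comparable to $\tau$, the function $V_{\pm2}a$ varies by at most $C\sqrt\tau\|a'\|=o(1)$. By (5.3), its root mean square there is $1+o(1)$. Hence
$$F_S(\tfrac18+\tau z)=\sqrt2\big(c_1e^{-iz/4}+c_2e^{-3iz/4}\big)+o(1)\quad\text{in }L^2(0,8\pi).$$
The main term has squared modulus $4+4\cos(z/2+\alpha)$ for some real $\alpha$. Integrating over a positive half-period gives $\epsilon\ge(16-o(1))\tau$, a contradiction.

**Case (iii): $E_\infty\ge c/N$ for $\tau\le(1-\kappa)\tau_N$.** Put $\Psi(x)=\int_{-\infty}^x(|a|^2-g^2)$. With $V_2a$ in place of $a$, this integral is uniformly $O(\sigma)$ by (5.3). The current $\tau\operatorname{Im}(\overline{V_ta}\cdot\partial_xV_ta)$ has $L^1$ norm at most $\tau\|a\|\|a'\|\le C\sigma$. The continuity equation therefore gives
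$$\int_{-1}^2|\Psi|\,dx\le C\sigma.$$

Partition the line into cells $J$ of length $\ell=N^{-1/2}$, and consider those meeting $[0,1]$. Set
$$X_J=(\|a\|_J^2-\ell)_+,\qquad\theta_J=\int_J\theta,\qquad Y_J=\int_J\big|(|a|^2)'\big|.$$
Each $X_J$ is at most the sum of $|\Psi|$ at the endpoints of $J$. Averaging over translations, we can choose the partition so that $\sum X_J\le C\sigma/\ell$. Also $\sum Y_J\le2\|a\|\|a'\|\le C\sigma/\tau$.

The integral $\int_J\theta|a|^2$ is at most $\ell+X_J$. It is also at most $\theta_J(\|a\|_J^2/\ell+Y_J)$, and $\theta_J\le\ell$. Thus
$$\int_J\theta|a|^2\le\theta_J+X_J+\min(\ell,\theta_JY_J)\le\theta_J+X_J+\sqrt{\ell\,\theta_JY_J}.$$
Sum over $J$, using Cauchy–Schwarz and Lemma 6.1. The factor $\tau$ in $\sum\theta_J\le C\tau N$ cancels the one in $\sum Y_J$, and we obtain
$$1-2\gamma-C\sigma\le\int\theta|a|^2\le1-\frac\kappa2+C\sigma\sqrt N+C\big(\sigma\sqrt N\big)^{1/2}.$$
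Since $2\gamma<\kappa/4$, it follows that $\sigma\sqrt N\ge c$, that is, $\epsilon\ge c/N$. The same bound holds for $E_1\ge E_\infty$.

**Case (iv): $E_1\ge c\tau^{2/3}$ for $\tau\le(1-\kappa)\tau_N$.** Otherwise there are scalar designs with $\tau\to0$ and $\sigma=o(\tau^{1/3})$. The window $a$ is supported in $[0,1]$ and $\|a\|\le1+o(1)$. By Lemma 6.1,
$$\|a\|_{L^1}\le\Big(\int\theta\Big)^{1/2}\|a\|+\Big(\int(1-\theta)|a|^2\Big)^{1/2}\le1-\frac\kappa4+o(1).$$
Lemma 6.2 gives $\|a\|_{L^1}\ge1-\kappa/5-o(1)$, a contradiction. ∎

**Corollary 7.2.** *Under the assumptions of Theorem 7.1, as $N\to\infty$,*
$$\inf_{\tau>0}E_1(N,\tau)\asymp\frac1N,\qquad\inf_{\tau>0}E_\infty(N,\tau)\asymp\frac1{N^2}.$$
*For $\tau\le(1-\kappa)\tau_N$, we have $E_1=O(1/N)$ if and only if $\tau=O(N^{-3/2})$.*

*Proof.* Use Theorem 7.1 for $\tau\le\tau_0$ and Lemma 5.1 for $\tau>\tau_0$. ∎

## 8. Discussion

For one spectrum, the optimal rate occurs in two separate regimes: at the parameter proposed in [5], and for all $\tau\lesssim N^{-3/2}$. Between them the samples cannot all be put to use. At $\tau=\tau_N/2$, for example, $O(N^{2/3})$ clustered samples achieve the same order as the best design with $N$ samples. Sums of spectra reach accuracy $o(1/N)$ only above $(1-\kappa)\tau_N$.

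We have not determined the error inside the transition range $(1-\kappa)\tau_N<\tau<\tau_N$, nor in higher dimensions. The lower bounds concern estimators that are sums of power spectra with a design fixed in advance. They do not apply to arbitrary functions of the samples, such as high-order interpolation followed by differentiation.

## Appendix A. Proofs of the lemmas

### A.1. Proof of the Regularity Lemma

On $I^+$, (2.2) holds with $\eta/2$ in place of $\eta$. Since $|S''|\le1/\eta$, the function $s$ needs a distance $\eta^2/2$ to change by $\eta/2$. Between two points of $\mathcal A_u$ lies a zero of $S''$, where $|s-u|\ge\eta/2$. These facts and the inverse function theorem prove item 1.

If $|s(x)-u|<\eta/4$, move from $x$ in the direction in which $|s-u|$ decreases. Along the way $|S''|\ge\eta/4$ and no endpoint is met. Thus $\mathcal A_u$ is reached within distance $4|s(x)-u|/\eta$, which proves item 2. Item 3 follows from $|s|+|u|\le2-\eta/2$. ∎

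### A.2. Proof of the Uniform Sampling Lemma

We use stationary phase in the following form [8, Theorems 7.7.1 and 7.7.5]. Let $T$ be real and bounded in $C^{10}$. Suppose $T'(x_0)=0$ and $|T'(x)|\ge c|x-x_0|$ on an interval containing $x_0$ and the support of a real smooth $h$. Then
$$(2\pi\tau)^{-1/2}\int he^{iT/\tau}dx=\frac{e^{iT(x_0)/\tau\pm i\pi/4}}{\sqrt{|T''(x_0)|}}\big(h(x_0)+i\tau r\big)+O(\tau^2).$$
Here $r$ is a real linear combination of $h,h',h''$ at $x_0$, with bounded coefficients. Where $|T'|\ge c$, each integration by parts gains a factor $\tau$.

Fix a real $h\in C_c^\infty(0,1)$. Put $\psi=he^{iS/\tau}$ and $P_{S,h}(u)=\sum_mh(x_m)^2/|S''(x_m)|$. By Lemma 2.1, the expansion applies near each $x_m(u)$, uniformly for $u\in I^+$. It gives $\widehat\psi(u)=O(1)$, and three integrations by parts give
$$\sum_{l\ne0}|\widehat\psi(u+2l)|=O(\tau^2).\tag{A.1}$$
The cross terms in $|\widehat\psi|^2$ have phases with $u$-derivative $(x_{m'}-x_m)/\tau$. One integration by parts therefore yields
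$$\int_{I'}\big(|\widehat\psi|^2-P_{S,h}\big)\,du=O(\tau)\quad\text{for intervals }I'\subset I^+.\tag{A.2}$$
If $\operatorname{supp}h$ has diameter less than $\eta^2$, there are no cross terms. Since $r$ is real, we then have $|\widehat\psi|^2=P_{S,h}+O(\tau^2)$.

There are at most $1/(\pi\tau)\le N$ nodes. With weights $\pi\tau h(y_n)$, Poisson summation gives $F_S(u)=\sum_l\widehat\psi(u+2l)$. Taking $h=H$ proves the first assertion, because $P_{S,H}=P_S$. For the second, write $H^2=\sum_{r=1}^RH_r^2$ with real smooth $H_r$ whose supports have diameter less than $\eta^2$. Use the weights $\pi\tau(H_r(y_n))_{r\le R}$. ∎

### A.3. Proof of the Cluster Lemma

Let $\psi=He^{iS/\tau}$, extended by zero. For large $M$, every cluster meeting $\operatorname{supp}H$ lies in $(0,1)$. We have
$$F_j(u)=e^{-iuz_j/\tau}\Phi_j(u),\qquad\Phi_j(u)=(2K)^{-1/2}\sum_m\beta_m\psi(z_j+\pi\tau m)e^{-i\pi mu}.$$

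*Diagonal terms.* The function $z\mapsto\psi(z+\pi\tau m)\overline{\psi(z+\pi\tau m')}$ has a uniformly smooth amplitude. The first four derivatives of its phase are at most $2\pi M/\eta\le\pi K$ in modulus. Its Fourier integral at frequency $2\pi lK$, $l\ne0$, is therefore $O((|l|K)^{-3})$. By Poisson summation, its Riemann sum over the $z_j$ differs from its integral by $O(M^{-3})$. That integral equals $\int|\widehat\psi(u')|^2e^{i\pi(m-m')u'}du'$. Since $(\sum\beta_m)^2\le2M+1$,
$$\sum_j|F_j(u)|^2=\int\mathcal F(u-u')|\widehat\psi(u')|^2du'+O(M^{-2}),\qquad\mathcal F(v)=\frac12\Big|\sum_m\beta_me^{-i\pi mv}\Big|^2.$$
The kernel $\mathcal F$ is even, has period $2$ and has mass one on $[-1,1]$. By Parseval,
$$\int_{-1}^1v^2\mathcal F\,dv\le C\sum_m|\beta_{m+1}-\beta_m|^2\le CM^{-2}.$$

The integral of the main term over $I$ is $\int_{-1}^1\mathcal F(v)\nu(v)\,dv$, where $\nu(v)=\int_{I-v+2\mathbb Z}|\widehat\psi|^2\in[0,1]$. For $|v|\le\eta/2$, (A.1), (A.2) and Lemma 2.1 give
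$$\nu(v)=\int_IP_S+Av+O(v^2+\tau)$$
with a bounded constant $A$. The linear term integrates to zero, and the region $|v|>\eta/2$ has $\mathcal F$-mass $O(M^{-2})$. This proves the first assertion.

*Cross terms.* Since $\tau M^2\le1$, we can write $\psi(z_j+\pi\tau My)=e^{i\pi Mys(z_j)}A_j(y)$ with $A_j$ bounded in $C^2[-1,1]$. Also $|u-s(z_j)|\le2-\eta$ for $u\in I$. Two summations by parts give
$$|\Phi_j^{(r)}(u)|\le CM^r\big(1+M|u-s(z_j)|\big)^{-2}\qquad(r=0,1,2).$$
By Lemma 2.1, $\sum_j|\Phi_j^{(r)}(u)|\le CM^r$ on $I$. For $j\ne l$, integrate $\int_Ie^{-iu(z_j-z_l)/\tau}\Phi_j\overline{\Phi_l}\,du$ by parts twice, using $|z_j-z_l|\ge1/K$. Summing gives
$$\sum_{j\ne l}\Big|\int_IF_j\overline{F_l}\,du\Big|\le C\big(\tau K+(\tau K)^2M^2\big).$$
This is $O(M^{-2})$ when $\tau\le M^{-3}$. ∎

### A.4. Proof of the Dispersion Lemma

Take $S=px^2+qx^3$, with $(u,p,q)$ near $(\frac14,\frac1{10},\frac1{10})$. The estimator is a linear combination of the functions
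$$\exp\Big(\frac i\tau\big[p(x^2-y^2)+q(x^3-y^3)-u(x-y)\big]\Big),$$
where $x,y$ are nodes. Since $4(x^2+xy+y^2)-3(x+y)^2=(x-y)^2$, each of these functions is annihilated by
$$\mathcal L=4\partial_u\partial_q+3\partial_p^2-\tau^2\partial_u^4.$$
The true density is $P_S=(4p^2+12qu)^{-1/2}$. Differentiation shows that $(4\partial_u\partial_q+3\partial_p^2)P_S=0$, whereas $\partial_u^4P_S>0$. For a fixed nonnegative bump function $\varphi(u,p,q)$, (3.1) gives
$$c\tau^2\le\tau^2\int\varphi\,\partial_u^4P_S=\int(\widetilde P_S-P_S)\,\mathcal L\varphi\le C(1+\tau^2)\epsilon.\qquad∎$$

### A.5. Proof of the Tail Lemma

Take $S=(1-\eta)x$ and $I=[-1,1-2\eta]$. Then $P_S=0$ on $I$ and $F_S(u)=\widehat w(u-1+\eta)$. This pair and its mirror image give the first bound.

If $\vartheta$ is real and $\|\vartheta\|_{C^k}\le1/4$, then $(\pm\tau\vartheta,[\frac12,1])\in\mathcal S_\eta$, and the true density vanishes on this bin. Hence $\|\widehat{e^{\pm i\vartheta}w}\|_{[1/2,1]}\le1$, and the same holds for $\widehat{(\sin\vartheta)w}$. Every real function with sufficiently small $C^k$ norm has the form $\sin\vartheta$. By linearity,
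$$\|\widehat{hw}\|_{[1/2,1]}\le C\|h\|_{C^k}$$
for all smooth complex $h$. The choice $h=e^{-i(v-1/2)x/\tau}$ gives the second bound. For (5.1), cut off $\Gamma$ outside a neighborhood of $[0,1]^2$, apply Fourier inversion in both variables, and integrate by parts $k+2$ times in each. ∎

### A.6. Proof of the Localization Lemma

We have
$$\widehat{he^{iS/\tau}f}(u)=\int\mathcal N(u-v)\widehat f(v)\,dv,\qquad\mathcal N(z)=\frac1{2\pi\tau}\int he^{i(S-zx)/\tau}dx.$$
If $z$ has distance at least $\eta$ from $s(\operatorname{supp}h)$, repeated integration by parts gives $\mathcal N(z)=O(\tau^n(1+|z|)^{-n})$ for every $n$. Taking $f=w-b$ and using Lemma 5.2 proves item 1.

For item 2, write $b=b_0+b_1$, where $\widehat b_0$ is the part of $\widehat b$ on $|v|\le\eta$. The same estimate shows that $b_0$ contributes $O(\tau^\infty)$, which is $O(\epsilon)$ by Lemma 5.1. The function $b_1$ has spectrum in $[-2,2]$ and $\|b_1\|^2\le2\epsilon$. Thus $\|(\tau\partial_x)^j(he^{iS/\tau}b_1)\|\le C\sigma$ for $j\le2$, and Plancherel completes the proof. ∎

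### A.7. Proof of the Energy Lemma

Put $\Omega_1=[\gamma/4,1-\gamma/4]$. Fix a real smooth $h_1$ supported in $[\gamma/6,1-\gamma/6]$ and equal to $1$ on $[\gamma/5,1-\gamma/5]$. Let $f=h_1b$.

Let $\zeta$ be a fixed real smooth function supported in $\Omega_1$ with $\|\zeta\|_{C^k}\le1/4$. Take $S_0,S_1$ with derivatives $s_0=x/2$ and $s_1=s_0+\zeta$. Both are admissible with $I=[\gamma/48,\frac12-\gamma/48]$. For $j\in\{1,2,3\}$, choose $\chi\in C_c^\infty(I)$ equal to $u^j$ on $[\gamma/24,\frac12-\gamma/24]$. By (3.1),
$$\int\chi\,(\widetilde P_{S_1}-\widetilde P_{S_0})\,du=\int(s_1^j-s_0^j)\,dx+O(\epsilon).\tag{A.3}$$
The left side is the quadratic form in (5.1) with
$$\Gamma(x,y)=\Big[e^{i(S_1(x)-S_1(y))/\tau}-e^{i(S_0(x)-S_0(y))/\tau}\Big]\frac1{2\pi\tau}\int\chi(u)e^{-iu(x-y)/\tau}du.$$

The bracket vanishes when $x$ and $y$ lie on the same side of $\Omega_1$. So $(1-h_1(x)h_1(y))\Gamma$ is supported in $|x-y|\ge\gamma/20$, where it is $O(\tau^\infty)$ with all derivatives. By (5.1), we may replace $w$ by $h_1w$ in (A.3). By Lemma 5.3, we may then replace $h_1w$ by $f$ and $\chi$ by $u^j$. Writing $D=-i\tau\partial_x$, we obtain
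$$\big\langle[(D+s_1)^j-(D+s_0)^j]f,f\big\rangle=\int(s_1^j-s_0^j)\,dx+O(\epsilon).$$

Put $\rho=|f|^2$, $\mathsf j=\operatorname{Re}(Df\cdot\overline f)$ and $\mathsf e=|Df|^2$. Using $D^2s+sD^2=2DsD-\tau^2s''$, the three identities become
$$\int\zeta(\rho-1)=O(\epsilon),$$
$$\int\big[2\zeta\,\mathsf j+(s_1^2-s_0^2)(\rho-1)\big]=O(\epsilon),$$
$$\int\big[3\zeta\,\mathsf e+3(s_1^2-s_0^2)\,\mathsf j+(s_1^3-s_0^3)(\rho-1)-\tau^2\zeta''\rho\big]=O(\epsilon).$$
By scaling, the first holds for every fixed smooth $\zeta$ supported in $\Omega_1$. The second then gives $\int\zeta\,\mathsf j=O(\epsilon)$ for all such $\zeta$. The third gives $\int\zeta\,\mathsf e=O(\epsilon+\tau^2)=O(\epsilon)$. Since $f=b$ near $\Omega_1$, taking $\zeta=h^2$ and $\zeta=(h')^2$ proves the lemma. ∎

### A.8. Proof of the Flat Intensity Lemma

The derivative bound is Lemma 5.4. Choose $h$ as in that lemma, equal to $1$ on $[\gamma/3,1-\gamma/3]$. Put $f=hb$, so that $a=gf$. Let $S=x^2/(2t)$ and $I=\{x/t:\gamma/2\le x\le1-\gamma/2\}$. Take $h_0$ as in case (ii) of Theorem 7.1. Lemma 5.3, applied to $h_0$ and $h_0-h$, gives
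$$\big\|F_S-\widehat{e^{iS/\tau}f}\big\|_I\le C\sigma.$$
By Duhamel's formula and Lemma 5.4,
$$\|V_t(gf)-gV_tf\|\le C\tau(\|f'\|+\|f\|)\le C\sigma.$$
With $Z(x)=|t|^{-1/2}|F_S(x/t)|$, formula (5.2) now gives $\big\||V_ta|-gZ\big\|\le C\sigma$. Since $P_S=|t|$ on $I$, (3.1) gives $\int_Jg^2Z^2=\int_Jg^2+O(\epsilon)$ for every interval $J$. Taking square roots proves (5.3). ∎

### A.9. Proof of the Rank Lemma

Put $\Lambda=1-\eta$. Let $\Pi$ project onto functions whose scaled spectrum lies in $[-\Lambda,\Lambda]$. Its kernel satisfies $\Pi(x,x)=\Lambda/(\pi\tau)$.

Consider $T=\Pi a\Pi$ and $T'=\Pi(gw)\Pi$, acting on scalar functions. In frequency variables their kernels on $[-\Lambda,\Lambda]^2$ are $(2\pi\tau)^{-1/2}\widehat a(v-v')$ and $(2\pi\tau)^{-1/2}\widehat{gw}(v-v')$. By Lemma 5.3(1), their difference has Hilbert–Schmidt norm $O(\tau^\infty)$.

The operator $T'$ factors through evaluation at $N$ points, so its rank is at most $N$, whatever $R$ is. Let $Q\le\Pi$ be the orthogonal projection onto $(\ker T')^\perp$. Then
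$$\|T\|_{HS}^2=\|TQ\|_{HS}^2+O(\tau^\infty)\le\int|a(x)|^2Q(x,x)\,dx+O(\tau^\infty).$$
On the other hand, since $\int|v||\widehat a|^2\le\tau\|a\|\|a'\|$,
$$\|T\|_{HS}^2=\frac1{2\pi\tau}\int(2\Lambda-|v|)_+|\widehat a(v)|^2dv\ge\frac\Lambda{\pi\tau}\big(\|a\|^2-C\sigma\big).$$
Set $\theta(x)=\pi\tau Q(x,x)/\Lambda$. We have $0\le Q(x,x)\le\Pi(x,x)$ and $\int Q(x,x)\,dx\le N$, which proves both bounds. The last assertion uses $\eta\le\kappa/2$. ∎

## Appendix B. Proof of the Rigidity Lemma

Write $G_t=V_ta$, $\rho_t=|G_t|^2$ and $\lambda=\sqrt\tau$. Note that $\sigma=o(\sqrt\lambda)$. All $o(\cdot)$ terms below are uniform in the times and intervals concerned.

**Step 1: $\rho_t\to g^2$ in $L^2$, uniformly for $t\in[2,5]$.** Partition the line into cells of length $\ell_0=\tau^{2/3}$. Replacing $|G_t|$ by its root mean square on each cell changes it by at most $\ell_0\|a'\|=o(1)$ in $L^2$. Apply (5.3) to the $O(1/\ell_0)$ cells meeting $[0,1]$ and to the two remaining half-lines. The resulting step function differs from that of $g$ by $O(\sigma/\sqrt{\ell_0})=o(1)$. Hence $|G_t|\to g$ in $L^2$.

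Every cell $J$ has $\|G_t\|_J^2\le C\ell_0$, so $\sup_J|G_t|^2\le C+C\sqrt{\ell_0}\,\|G_t'\|_J$. Therefore
$$\int|G_t|^6\le C\|a\|^2+C\ell_0^2\|a'\|^2\le C.$$
Interpolation gives $|G_t|\to g$ in $L^4$, which proves the claim.

**Step 2: concentration of the ambiguity function.** Define
$$\mu_t(h,\omega)=\frac1{2\pi}\left|\int G_t(x+h/2)\overline{G_t(x-h/2)}\,e^{-i\omega x}dx\right|^2.$$
The Fourier multiplier of $V_r$ gives $\mu_{t+r}(h,\omega)=\mu_t(h-r\tau\omega,\omega)$. By Plancherel and Step 1,
$$\int\mu_t(h,\omega)\,d\omega=\int\rho_t(x+h)\rho_t(x)\,dx=\int g^4+o(1)+O(|h|).\tag{B.1}$$
Let $\varphi(h)=e^{-|h|/\lambda}$. Taking a second difference of (B.1) in time, we find for $t\in[3,4]$ that
$$\iint\big[\varphi(h+\tau\omega)+\varphi(h-\tau\omega)-2\varphi(h)\big]\mu_t\,dh\,d\omega=o(\lambda).$$
When $|h|\ge\tau|\omega|$, the bracket equals $2\varphi(h)(\cosh\lambda\omega-1)$. Elsewhere it is at least $-2\varphi(h)$. Thus
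$$\iint\varphi(h)\min(1,\lambda^2\omega^2)\,\mu_t\le o(\lambda)+3\iint_{|h|<\tau|\omega|}\varphi(h)\,\mu_t.$$

In the last integral substitute $h=-r\tau\omega$ with $|r|<1$, so that $\mu_t(h,\omega)=\mu_{t+r}(0,\omega)$. Its integral over $t\in[3,4]$ is then at most
$$2\lambda\int_2^5\!\!\int\min(1,\lambda|\omega|)\,\mu_t(0,\omega)\,d\omega\,dt.$$
This is $o(\lambda)$, because $\mu_t(0,\cdot)$ is the ordinary power spectrum of $\rho_t$, which converges in $L^1$ to that of $g^2$. So we can choose $t_0\in[3,4]$ and $\delta\to0$ with
$$\iint\varphi(h)\min(1,\lambda^2\omega^2)\,\mu_{t_0}\,dh\,d\omega\le\delta\lambda.\tag{B.2}$$

**Step 3: at time $t_0$ the wave is locally a plane wave.** Put $G=G_{t_0}$. Choose $\ell_1\to0$ with $\ell_1/\lambda\to\infty$ and $\delta(\ell_1/\lambda)^2\to0$. Let $G^z=1_{[z,z+\ell_1]}G$, and write its autocorrelation as
$$r_z(h)=\int G^z(x+h)\overline{G^z(x)}\,dx=\int e^{ih\xi}\,d\nu_z(\xi),\qquad\nu_z\ge0.$$
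Plancherel in $z$ gives
$$\begin{aligned}\int|r_z(h)|^2dz&=\int\mu_{t_0}(h,\omega)\Big|\int_0^{(\ell_1-|h|)_+}e^{i\omega x}dx\Big|^2d\omega\\&\ge\ell_1^2\int\mu_{t_0}(h,\omega)\Big[1-\frac{2|h|}{\ell_1}-\min(1,\ell_1^2\omega^2)\Big]d\omega.\end{aligned}$$
Also $\int r_z(0)^2dz\le\ell_1^2\int|G|^4$. Subtract, multiply by $\varphi(h)/(2\lambda)$, and integrate in $h$. By (B.1) and (B.2),
$$\int dz\iint\frac{\lambda^2(\xi-\xi')^2}{1+\lambda^2(\xi-\xi')^2}\,d\nu_z(\xi)\,d\nu_z(\xi')=o(\ell_1^2).$$

If $[z,z+\ell_1]\subset\Omega$, then $\nu_z$ has mass $\ell_1(1+o(1))$ by (5.3). Average first over translations of the grid $\ell_1\mathbb Z$ and then over $\xi'$. We obtain a grid, and a frequency $\xi_z$ for each of its cells inside $\Omega$, such that
$$\sum_z\int\min\big(1,\lambda^2(\xi-\xi_z)^2\big)\,d\nu_z(\xi)=o(1).$$

Divide these cells into equal subcells of length $\ell$, where $\ell/\lambda\to\infty$ so slowly that the last sum times $(\ell/\lambda)^2$ still tends to zero. For $f=e^{-i\xi_zx}G^z$, the squared $L^2$ distance to its averages on subcells is at most
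$$\frac1{2\ell}\int_{-\ell}^{\ell}\|f(\cdot+h)-f\|^2dh\le4\int\min\big(1,\ell^2(\xi-\xi_z)^2\big)\,d\nu_z(\xi).$$
These errors sum to $o(1)$. By Chebyshev's inequality, after discarding subcells of total length $o(1)$, we are left with intervals $J_1<\dots<J_n$ in $\Omega$, each of length $\ell$, such that
$$n\ell=1-2\gamma-o(1),\qquad\|G-c_me^{i\xi_mx}\|_{J_m}=o(\sqrt\ell).\tag{B.3}$$
By (5.3), we may take $|c_m|=1$.

**Step 4: the plane waves move rigidly.** Put $J_m(t)=J_m+(t-t_0)\tau\xi_m$. Let $t\in[0,5]$, and let $J'\subset J_m(t)$ be an interval of length at least $4\lambda$. Choose a smooth $\phi$ supported in $J'$, with $0\le\phi\le1$ and $|\phi^{(j)}|\le C_j\lambda^{-j}$, equal to $1$ except within $\lambda$ of the endpoints.

The function $\tau\phi''$ consists of two bumps of width $\lambda$ and bounded height. After rescaling by $\lambda$, the group $V_r$ with $|r|\le5$ is bounded on the Schwartz space. Hence
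$$|V_r\phi-\phi|(x)=\Big|\frac\tau2\int_0^rV_{r'}\phi''(x)\,dr'\Big|\le C\Big(1+\frac{\operatorname{dist}(x,\partial J')}\lambda\Big)^{-2}.\tag{B.4}$$
We also have the Galilean identity
$$V_r(\phi e^{i\xi x})=e^{-ir\tau\xi^2/2}e^{i\xi x}(V_r\phi)(x-r\tau\xi).$$
By (5.3), $\int|G|\le C\lambda$ over every interval of length $\lambda$. So any translate of the error (B.4) contributes $O(\lambda)=o(\ell)$ when paired with $G$. Taking $r=t_0-t$ and using (B.3),
$$\big|\langle G_t,\phi e^{i\xi_mx}\rangle\big|=\big|\langle G,V_r(\phi e^{i\xi_mx})\rangle\big|=|J'|+o(\ell).\tag{B.5}$$
In particular, for every interval $J'\subset J_m(t)$,
$$\int_{J'}|G_t|\ge|J'|-o(\ell).\tag{B.6}$$
For intervals shorter than $4\lambda$ this is trivial.

**Step 5: the moving intervals do not collide.** Let $t\in[2,5]$ and $m\ne m'$. Take the test functions of (B.5) for the full intervals $J_m(t)$ and $J_{m'}(t)$. Each has squared norm $\ell+o(\ell)$. Their inner product is $o(\ell)$, since by (B.4) their evolutions to time $t_0$ lie within $O(\sqrt\lambda)$ in $L^2$ of functions with disjoint supports. Bessel's inequality and (B.5) give
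$$\int_{J_m(t)\cup J_{m'}(t)}|G_t|^2\ge2\ell-o(\ell).$$
If the two intervals meet, their union is an interval, and (5.3) bounds this integral by its length plus $o(\ell)$. Thus they overlap by at most $o(\ell)$. By continuity, their order does not change during $[2,5]$.

Let $d_m(t)$ be the signed gap from the right end of $J_m(t)$ to the left end of $J_{m+1}(t)$. We have shown that $d_m(t)\ge-o(\ell)$ on $[2,5]$. Each $J_m(t)$ meets $[0,1]$ at these times, by (B.6) and (5.3). Hence $n\ell+\sum d_m(t)\le1+2\ell$, and
$$\sum_m|d_m(t)|\le2\gamma+o(1)\qquad(2\le t\le5).$$
The gaps are affine in $t$, so $d_m(0)=2d_m(2)-d_m(4)$. It follows that $\sum|d_m(0)|\le6\gamma+o(1)$.

The union of the $J_m(0)$ therefore has length at least
$$n\ell-\sum_m|d_m(0)|\ge1-8\gamma-o(1).$$
These intervals have equal length, so their union can be partitioned into intervals $J_m'\subset J_m(0)$, at most one for each $m$. Summing (B.6) at $t=0$ gives $\|a\|_{L^1}\ge1-8\gamma-o(1)$. ∎
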